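# SEPARATION OF TWO CLOSED SETS BY APPROXIMATE PROJECTIONS IN A BANACH SPACE AND LOWER BOUNDS FOR NONCONVEX FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unified separation theorem of Zheng and Ng contains the approximate projection theorem. We ask for a quantitative converse: how many approximate projections onto two closed sets at positive distance are needed to exhibit Fréchet normals that are opposite up to an error $\varepsilon$? Let $\kappa>1$ bound the ratio of the starting gap to the distance between the sets. The number needed has a finite bound independent of the sets, for all $\varepsilon$ and $\kappa$, if and only if the space is uniformly smooth. In an infinite dimensional $L^p$ space with $1<p<\infty$, and for small $\varepsilon$, the worst-case number is of order $\varepsilon^{-\max\{2,p/(p-1)\}}\ln\kappa$, up to an additive constant. Averaged projections attain this order, and the lower bound covers randomized methods. We also show that the two-set separation theorem with Fréchet normals holds with exact alignment if and only if the norm is Fréchet differentiable. As an application, we determine, in the same $L^p$ spaces, the order of the best worst-case linear rate of projection methods for transversal nonconvex sets.

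## 1. Introduction

In a Hilbert space, a single projection separates a point from a closed convex set. Zheng and Ng [16] connected projection and separation for nonconvex sets in Banach spaces. To state their result, let $A_1,A_2$ be nonempty closed subsets of a real Banach space $X$; throughout, $\dim X\ge2$. We call $(a_1,a_2,a^*)\in A_1\times A_2\times X^*$ an *$\varepsilon$-separating triple* if

$$\|a^*\|=1,\qquad d(a^*,\hat N(A_1,a_1))<\varepsilon,\qquad d(-a^*,\hat N(A_2,a_2))<\varepsilon,\tag{1.1}$$

where $\hat N$ is the Fréchet normal cone. The triple is *$\rho$-aligned* if $\langle a^*,a_2-a_1\rangle\ge\rho\|a_2-a_1\|$, and *aligned* if this holds with $\rho=1$. The following is the case $n=2$, $p=1$ of [16, Theorem 3.4].

**THEOREM A.** *Let $A_1,A_2$ be disjoint closed subsets of an Asplund space. Let $\varepsilon,\lambda>0$ and $a_i\in A_i$ satisfy $\|a_1-a_2\|<d(A_1,A_2)+\lambda\varepsilon$. Then, for each $\rho\in(0,1)$, there is a $\rho$-aligned $\varepsilon$-separating triple $(\tilde a_1,\tilde a_2,a^*)$ with $\|\tilde a_1-a_1\|+\|\tilde a_2-a_2\|<\lambda$.*

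Alignment distinguishes this result from the extremal principle [12]. When one set is a singleton, it yields the approximate projection theorem of [9], [15]; see [16, Corollary 3.5].

**THEOREM B.** *Let $A$ be a nonempty closed subset of an Asplund space, $x\notin A$, and $\rho\in(0,1)$. Then there are $a\in A$ and $a^*\in\hat N(A,a)$ such that*

$$\|a^*\|=1\quad\text{and}\quad\rho\|x-a\|\le\min\{d(x,A),\langle a^*,x-a\rangle\}.$$

We call such a pair $(a,a^*)$ a *$\rho$-projection* of $x$ on $A$. If $x\in A$, its $\rho$-projection is defined to be $(x,0)$.

Our question is whether the implication can be reversed. *Can a separating triple be found by projecting finitely many times onto one set at a time, and how many projections are needed?* We ask for the triple only, and not for the estimate involving $\lambda$.

The answer depends on the given norm. Suppose that the starting points satisfy $0<\|a_1^0-a_2^0\|\le\kappa\,d(A_1,A_2)$, and let $\delta_{X^*}$ be the modulus of convexity of $X^*$.

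- If $X$ is uniformly smooth, then $2+8\ln\kappa/\delta_{X^*}(\varepsilon)$ projections produce an aligned $\varepsilon$-separating triple (Theorem 3.3).
- If $X$ is not uniformly smooth and $\varepsilon$ is small, then no fixed number of projections suffices, even without alignment and with Clarke normals (Theorem 4.2).
- In every infinite dimensional space, at least $(768\varepsilon)^{-2}\ln\kappa-1$ projections are needed in the worst case when $\varepsilon\le1/768$. In infinite dimensional $L^p$ spaces, $1<p<\infty$, the upper bound has the correct order in both $\varepsilon$ and $\kappa$ (Theorem 4.4 and Corollary 4.5).

The Fréchet versions of the later separation theorems in [2], [4] retain a factor $\rho<1$. Theorem 3.1 shows that this factor can be removed from Theorem A exactly when the norm is Fréchet differentiable.

The method behind our upper bound is the classical method of averaged projections. In Euclidean spaces, local linear convergence of averaged and alternating projections for transversal nonconvex sets was studied by Lewis, Luke, and Malick [8] and by Drusvyatskiy, Ioffe, and Lewis [5]. Certificates of disjointness for compact convex sets are computed in [1]. We know of no earlier lower bound covering all projection methods for nonconvex sets.

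The closest lower bounds concern functions accessed through their derivatives. The idea of revealing a hard instance one coordinate at a time comes from that literature; see Carmon, Duchi, Hinder, and Sidford [3] and, for linear rates, Yue, Fang, and Lin [13]. Hiding a stationary point of a Lipschitz function, in particular inside nested intervals, is also a known device [14], [17]. A projection, however, solves a global problem and may pass over many coordinates at once. We control such jumps by using periodic sets with hidden phases and a counting argument.

## 2. Preliminaries

For a closed set $A\subset X$ and $a\in A$, the cone $\hat N(A,a)$ consists of all $x^*\in X^*$ such that $\langle x^*,x-a\rangle\le o(\|x-a\|)$ as $x\to a$ in $A$. The Clarke normal cone, which contains it, is denoted by $N_c(A,a)$. We use the fuzzy sum rule in the following form (see [11] or [16, Lemma 2.1]).

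**LEMMA 2.1.** *Let a continuous convex function $\phi$ on an Asplund space attain its minimum over a closed set $A$ at $\bar a$. For each $\eta>0$, there are $x$ and $a\in A$ within distance $\eta$ of $\bar a$ such that $d(0,\partial\phi(x)+\hat N(A,a))<\eta$.*

For $0<\varepsilon\le2$, put

$$\delta_{X^*}(\varepsilon):=\inf\{1-\|f+g\|/2:\ f,g\in X^*,\ \|f\|=\|g\|=1,\ \|f-g\|\ge\varepsilon\}.$$

The following facts are standard; see [10], [18].

- The norm is Fréchet differentiable at a unit vector $u$ if and only if $\|u+h\|+\|u-h\|-2=o(\|h\|)$. If it is Fréchet differentiable on $X\setminus\{0\}$, then its derivative is norm continuous there and $X$ is Asplund.
- $X$ is uniformly smooth if and only if $\delta_{X^*}(\varepsilon)>0$ for all $\varepsilon\in(0,2]$.
- For $1<q<\infty$, there is $c_q>0$ such that $\delta_{L^q}(\varepsilon)\ge c_q\varepsilon^{\max\{2,q\}}$.

We say that $\ell_q$ is *finitely representable* in $X^*$ if, for all $T\in\mathbb N$ and $\gamma>0$, there are $f_0,\dots,f_T\in X^*$ such that

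$$(1+\gamma)^{-1}\|c\|_q\le\Big\|\sum_{i=0}^Tc_if_i\Big\|\le\|c\|_q\qquad\forall c\in\mathbb R^{T+1}.\tag{2.1}$$

By Dvoretzky's theorem, this holds with $q=2$ whenever $X$ is infinite dimensional.

Let $Q:X\to F$ be a bounded linear surjection onto a finite dimensional space, and give $F$ the quotient norm. Then $Q^*$ is an isometric embedding and $X$ is isomorphic to $F\times\ker Q$. For a nonempty closed set $C\subset F$, it follows that

$$d(x,Q^{-1}C)=d(Qx,C),\qquad\hat N(Q^{-1}C,a)=Q^*\hat N(C,Qa).\tag{2.2}$$

The second formula also holds for $N_c$.

**DEFINITION 2.2.** An *instance* consists of closed sets $A_1,A_2$, starting points $a_i^0\in A_i$, and an *oracle*, which assigns a $\rho$-projection of $x$ on $A_i$ to each *query* $(i,x,\rho)\in\{1,2\}\times X\times(0,1)$. It is a *$\kappa$-instance* if

$$0<\|a_1^0-a_2^0\|\le\kappa\,d(A_1,A_2).$$

A *deterministic method with $N$ queries* chooses $N$ successive queries and then an output, each as an arbitrary function of the starting points and the preceding answers. A *randomized method* is a random choice of a deterministic one, with success on each instance a measurable event.

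Let $\mathcal N_X(\varepsilon,\kappa)$ be the least $N$ for which some randomized method with $N$ queries returns an $\varepsilon$-separating triple with probability at least $1/2$ on every $\kappa$-instance. If there is no such $N$, put $\mathcal N_X(\varepsilon,\kappa)=\infty$.

A method may know $X$, $\varepsilon$, and $\kappa$, and its computations are free. By Theorem B, oracles exist for all nonempty closed sets in an Asplund space. For the sets in our lower bounds, we construct oracles without that assumption.

## 3. Separation results with exact alignment

We first determine when aligned triples exist.

**THEOREM 3.1.** *For a Banach space $X$, the following statements are equivalent.*

(i) *The norm is Fréchet differentiable on $X\setminus\{0\}$.*

(ii) *The assertion of Theorem A holds in $X$ with $\rho=1$.*

(iii) *Any two nonempty closed subsets of $X$ at positive distance admit an aligned $\varepsilon$-separating triple for every $\varepsilon>0$.*

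*Proof.* (i)⇒(ii). Let $J$ be the derivative of the norm, and give $X^2$ the sum norm. Take $0<\varepsilon'<\varepsilon''<\varepsilon$ and $0<\lambda'<\lambda$ with $\|a_1-a_2\|<d(A_1,A_2)+\lambda'\varepsilon'$. Ekeland's principle gives $\bar a\in A_1\times A_2$, within distance $\lambda'$ of $(a_1,a_2)$, that minimizes $\|x_2-x_1\|+\varepsilon'\|x-\bar a\|$ over $A_1\times A_2$. Note that $\bar a_1\ne\bar a_2$.

By Lemma 2.1, there are $x\in X^2$ and $\tilde a\in A_1\times A_2$ arbitrarily close to $\bar a$ such that $(\tilde a_1,\tilde a_2,J(x_2-x_1))$ is $\varepsilon''$-separating. Since $J$ is continuous at $\bar a_2-\bar a_1$, the triple $(\tilde a_1,\tilde a_2,J(\tilde a_2-\tilde a_1))$ has the required properties when $x$ and $\tilde a$ are close enough to $\bar a$.

The implication (ii)⇒(iii) is immediate.

(iii)⇒(i). Suppose that (i) fails. Then there are a unit vector $u_0$, a number $c\in(0,2]$, and arbitrarily small $h\ne0$ with

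$$\|u_0+h\|+\|u_0-h\|-2\ge c\|h\|.\tag{3.1}$$

For a unit vector $u$, let $\omega(u)$ be the infimum of the lengths of paths in the unit sphere from $u$ to $u_0$. It is finite because $\dim X\ge2$. If $u,v$ are unit vectors with $\|u-v\|\le1$, then the radial projection of $[u,v]$ onto the sphere has length at most $4\|u-v\|$. Hence $|\omega(u)-\omega(v)|\le4\|u-v\|$ for such $u,v$. Put $\eta:=c/32$, $\varepsilon:=\eta/8$, and

$$A_1:=\{ru:\ \|u\|=1,\ r\ge\exp(\eta\omega(u))\},\qquad A_2:=\{0\}.$$

These sets are closed and at distance $1$. Suppose that $(a,0,a^*)$ is an aligned $\varepsilon$-separating triple. Write $a=ru$ with $r=\|a\|$, so that $\langle a^*,u\rangle=-1$, and take $n^*\in\hat N(A_1,a)$ with $\|n^*-a^*\|<\varepsilon$.

First let $u\ne u_0$ and $0<s<\omega(u)$. On a path from $u$ to $u_0$ of length less than $\omega(u)+s/2$, take the point $u'$ at arclength $s$. Then $\|u'-u\|\le s$ and $\omega(u')\le\omega(u)-s/2$. Thus $a':=r\exp(-\eta s/2)u'$ belongs to $A_1$, and $\|a'-a\|\le2rs$. But

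$$\langle n^*,a'-a\rangle\ge r-\|a'\|-2\varepsilon rs=r\eta s/4+o(s),$$

which contradicts $n^*\in\hat N(A_1,a)$.

Now let $u=u_0$. For small $h$ satisfying (3.1), put $u^\pm:=(u_0\pm h)/\|u_0\pm h\|$. Then $\|u^\pm-u_0\|\le2\|h\|$, so $\omega(u^\pm)\le8\|h\|$. Therefore $a^\pm:=r\exp(8\eta\|h\|)u^\pm\in A_1$. Moreover, $\|a^\pm-a\|=O(\|h\|)$ and

$$a^++a^--2a=r\big(16\eta\|h\|+2-\|u_0+h\|-\|u_0-h\|\big)u_0+O(\|h\|^2).$$

The coefficient of $u_0$ is at most $-rc\|h\|/2$, and $\langle n^*,u_0\rangle\le-1/2$. Hence $\langle n^*,a^++a^--2a\rangle\ge rc\|h\|/4+O(\|h\|^2)$, again a contradiction. □

*Remark.* Haydon [7] constructed an Asplund space with no equivalent Fréchet differentiable norm. In that space, Theorem A holds for every equivalent norm and every $\rho<1$, but holds with $\rho=1$ for no equivalent norm.

Under uniform smoothness, projecting a midpoint either reduces the gap or produces an aligned triple.

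**LEMMA 3.2.** *Suppose that $\delta:=\delta_{X^*}(\varepsilon)>0$, and put $\rho:=1-\delta/4$. Let $a_1\in A_1$ and $a_2\in A_2$ be distinct, and let $(b_i,b_i^*)$ be a $\rho$-projection of $x:=(a_1+a_2)/2$ on $A_i$. If*

$$\|b_2-b_1\|\ge\rho\|a_2-a_1\|,\tag{3.2}$$

*then $(b_1,b_2,a^*)$ is $\varepsilon$-separating for every unit functional $a^*$ with $\langle a^*,b_2-b_1\rangle=\|b_2-b_1\|$.*

*Proof.* Put $r:=\|a_2-a_1\|/2$. Then $\|x-b_i\|\le r/\rho$, and (3.2) gives

$$\langle a^*,x-b_1\rangle\ge2\rho r-r/\rho=(2\rho^2-1)r/\rho>0.$$

Thus $b_1\ne x$ and $\|b_1^*\|=1$. Evaluating at $(x-b_1)/\|x-b_1\|$, we obtain

$$\|a^*+b_1^*\|\ge2\rho^2-1+\rho\ge2-5\delta/4>2-2\delta.$$

Hence $\|a^*-b_1^*\|<\varepsilon$. The same argument applies to $-a^*$ and $b_2^*$. □

**THEOREM 3.3.** *If $\delta_{X^*}(\varepsilon)>0$, then a deterministic method finds an aligned $\varepsilon$-separating triple on every $\kappa$-instance with at most $2+8\ln\kappa/\delta_{X^*}(\varepsilon)$ queries.*

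*Proof.* Starting from $(a_1^0,a_2^0)$, make the two queries of Lemma 3.2. Stop if (3.2) holds, and otherwise repeat with $(b_1,b_2)$. After $n$ rounds without stopping, the gap is at most $\rho^n\kappa\,d(A_1,A_2)$. It is also at least $d(A_1,A_2)$, so $n\le4\ln\kappa/\delta_{X^*}(\varepsilon)$. □

## 4. Lower bounds for the number of projections

Our instances are indexed by words $\theta\in\{0,1\}^T$. We write $\theta|k$ for the prefix of length $k$. Let $Q:X\to F$ be as in (2.2), and let a nonempty closed set $C_\sigma\subset F$ be given for each binary word $\sigma$ of length $1,\dots,T$.

Suppose that each $z\in F$ has a *guess* $g(z)\in\{0,1\}^T$, and that each pair $(z,\theta)$ has a *depth* $k=k(z,\theta)\in\{1,\dots,T\}$. For a fixed $s\ge0$, consider the following conditions.

(H1) The sets $C_\theta$ and $C_{\theta|k}$ coincide in an open ball with center $z$ and radius greater than $d(z,C_\theta)$.

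(H2) For $1\le j\le k$, the number of $i\in[j,k]$ with $g_i(z)\ne\theta_i$ is at most $1+(k-j)/8$ if $k<T$, and at most $1+(k-j)/8+s$ if $k=T$.

(H3) If $\theta|m=\theta'|m$ and both $k(z,\theta)$ and $k(z,\theta')$ are at most $m$, then $k(z,\theta)=k(z,\theta')$.

Thus a projection sees only a prefix of $\theta$, and it sees a long prefix only if most of that prefix was guessed correctly.

**LEMMA 4.1.** *Assume* (H1)–(H3). *Let $A_1=Q^{-1}C_\theta$, and let the closed hyperplane $A_2$ and the starting points be independent of $\theta$. Then the oracles can be chosen so that the following holds. If a randomized method with $N$ queries returns, for every $\theta$ and with probability at least $1/2$, a point $a_1$ with $k(Qa_1,\theta)=T$, then*

$$T\le24N+12s+16.\tag{4.1}$$

*Proof.* Use one fixed oracle for the hyperplane $A_2$. For a query $(1,x,\rho)$, put $z:=Qx$. Since there are finitely many words, we can choose $\rho'\in(\sqrt\rho,1)$ such that $d(z,C_\theta)/\rho'$ is less than the radius in (H1) for every $\theta$.

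For each word $\sigma$, use Theorem B in $F$ to fix a $\rho'$-projection $(c,c^*)$ of $z$ on $C_\sigma$. Fix also $v\in X$ with $Qv=z-c$ and $\rho'\|v\|\le\|z-c\|$. The oracle for $\theta$ returns the pair $(x-v,Q^*c^*)$ belonging to $\sigma=\theta|k(z,\theta)$. By (H1), $(c,c^*)$ is a $\rho'$-projection on $C_\theta$. By (2.2), the answer is a $\rho$-projection on $A_1$. It depends only on the query and on $\theta|k(z,\theta)$.

By averaging, some deterministic method succeeds for at least $2^{T-1}$ words. Regard its output point as query number $N+1$, addressed to $A_1$. For a successful $\theta$, let $z_l$ be the image under $Q$ of the $l$th query point. Put $k_l:=k(z_l,\theta)$ for queries to $A_1$, and $k_l:=0$ otherwise. Define

$$m_0:=0,\qquad m_l:=\max\{m_{l-1},k_l\},\qquad E:=\bigcup_{l=1}^{N+1}\{i:\ m_{l-1}<i\le m_l,\ g_i(z_l)\ne\theta_i\}.$$

Then $m_{N+1}=T$. Only one nonempty block $(m_{l-1},m_l]$ ends at $T$, so (H2) gives $|E|\le N+1+s+T/8$.

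We claim that the code $(m_1,\dots,m_N,E)$ determines $\theta$. Suppose that two successful words have the same code, the same first $l-1$ answers, and the same prefix of length $m_{l-1}$. Their $l$th queries then agree, so $E$ forces their prefixes of length $m_l$ to agree. By (H3), their depths $k_l$ agree, and hence so do their $l$th answers. Induction proves the claim.

The binomial theorem gives $\sum_{j\le b}\binom nj\le8^b(9/8)^n$ for $b\ge0$. There are therefore at most $\binom{T+N}N\le9^N(9/8)^T$ nondecreasing sequences $(m_1,\dots,m_N)$, and at most $8^{N+1+s+T/8}(9/8)^T$ sets $E$. Since $(9/8)^2\,8^{1/8}<5/3$,

$$2^{T-1}\le8^{s+1}\,72^N(5/3)^T.$$

Thus $(6/5)^T\le16\cdot8^s\,72^N$. As $(6/5)^{16}>16$, $(6/5)^{12}>8$, and $(6/5)^{24}>72$, this yields (4.1). □

*Remark.* The proof permits each answer to include any information determined by the query and $\theta|k$. In particular, all the lower bounds below remain true if the oracle also supplies every exact nearest point.

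In our constructions, $A_2=\ker f_0$ for some nonzero $f_0\in X^*$, and

$$\{|f_0|\ge H\}\subset A_1\subset\{|f_0|\ge h\},\qquad0<h\le H<\kappa h,$$

with $h,H$ independent of $\theta$. We then fix starting points with

$$a_2^0=0,\qquad f_0(a_1^0)=H,\qquad\|a_1^0\|\le\kappa h/\|f_0\|.\tag{4.2}$$

Since $d(A_1,A_2)\ge h/\|f_0\|$, this gives a $\kappa$-instance for every $\theta$.

**THEOREM 4.2.** *Let $0<\varepsilon\le1/50$, and suppose that $\delta_{X^*}(100\varepsilon)=0$. Then $\mathcal N_X(\varepsilon,\kappa)=\infty$ for every $\kappa>1$. This remains true if $\hat N$ is replaced by $N_c$ in* (1.1).

*Proof.* Fix $T\in\mathbb N$, put $\ell:=\min\{1,\kappa-1\}$, and take $0<\eta\le\varepsilon$ with $20\eta<\ell5^{-T}$. There are unit functionals $f,f'$ for which $f_0:=(f+f')/2$ and $f_1:=(f-f')/2$ satisfy

$$1-\eta<\|f_0\|\le1,\qquad\|f_1\|\ge50\varepsilon.$$

Since $f'\ne\pm f$, the map $Q:=(f_0,f_1)$ is onto $F=\mathbb R^2$. Since $\|f_0\pm f_1\|=1$, the quotient norm satisfies

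$$\|(t,y)\|\ge|t|+|y|.\tag{4.3}$$

Choose $z_0=(1,y_0)$ with $\|z_0\|\le(1-\eta)^{-1}$. By (4.3), $|y_0|\le2\eta$.

*Construction.* Let $I_\varnothing:=[0,\ell]$, and let $I_{\sigma0}$ and $I_{\sigma1}$ be the second and fourth closed fifths of $I_\sigma$. Start with $\phi_\varnothing=0$. Obtain $\phi_{\sigma b}$ from $\phi_\sigma$ by adding the continuous function that vanishes outside the interior of $I_\sigma$, equals $|I_\sigma|/10$ on $I_{\sigma b}$, and is affine on the two remaining intervals.

On $[0,\ell]$, the function $\phi_\sigma$ increases to the left of $I_\sigma$, is constant on $I_\sigma$, and decreases to its right. Its nonzero slopes have modulus $1/6$ or $1/2$, and $0\le\phi_\sigma\le\ell/8$. Extend it to $\mathbb R$ by $\phi_\sigma(y+\ell)=-\phi_\sigma(y)$, and put

$$\tilde I_\sigma:=I_\sigma+\ell\mathbb Z,\qquad C_\sigma:=\{(t,y):|t|\ge1+\phi_\sigma(y)\}.$$

Use (4.2) with $H=1+\ell/8$ and $h=1-\ell/8$.

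*Conditions* (H1)–(H3). For $z=(t,y)$, put $W:=[y-10\eta,y+10\eta]$. Sets $\tilde I_\sigma$ belonging to different words of the same length, at most $T$, are at least $\ell5^{-T}$ apart. Hence the words of length at most $T$ with $W\cap\tilde I_\sigma\ne\varnothing$ are all prefixes of one word $g(z)\in\{0,1\}^T$. Let $k=k(z,\theta)$ be the first index where $g(z)$ and $\theta$ differ, or $T$ if they agree. Then (H2) holds with $s=0$, (H3) holds, and $\phi_\theta=\phi_{\theta|k}$ on $W$.

Put $D:=(1+\phi_\theta(y)-|t|)_+\le9/8$. Since $\phi_\theta$ is $1/2$-Lipschitz, one of the points $z\pm D(1-\eta)^{-1}z_0$ lies in $C_\theta$. Thus

$$d(z,C_\theta)\le D(1-\eta)^{-2}<D+5\eta.$$

On the other hand, (4.3) shows that every $(t',y')\in C_\theta\cup C_{\theta|k}$ is at distance at least $D+|y'-y|/2$ from $z$. If this distance is less than $D+5\eta$, then $y'\in W$. This proves (H1).

*Location of separating triples.* Let $(a_1,a_2,a^*)$ satisfy (1.1) with Clarke cones, and write $Qa_1=(t,y)$. By (2.2), there are $(t^*,y^*)\in N_c(C_\theta,(t,y))$ and $\mu\in\mathbb R$ such that

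$$|\mu|>1-\varepsilon,\qquad\|(t^*-\mu)f_0+y^*f_1\|<2\varepsilon.$$

Evaluation at $z_0$ gives $|t^*-\mu|\le3\varepsilon+2\varepsilon|y^*|$. Therefore

$$50\varepsilon|y^*|\le2\varepsilon+|t^*-\mu|\le5\varepsilon+2\varepsilon|y^*|.$$

It follows that $|y^*|\le5/48$ and $|t^*|>1-5\varepsilon\ge9/10$. In particular, $|y^*|<|t^*|/6$.

If $y\notin\tilde I_\theta$, then all slopes of $\phi_\theta$ near $y$ have one sign and modulus at least $1/6$. Every Clarke normal at $(t,y)$ then satisfies $|y^*|\ge|t^*|/6$. Consequently $y\in\tilde I_\theta$, and so $k(Qa_1,\theta)=T$.

By Lemma 4.1, a successful method with $N$ queries satisfies $T\le24N+16$. Since $T$ is arbitrary, no such method exists. □

Theorems 3.3 and 4.2 give the following characterization.

**COROLLARY 4.3.** *Let $\kappa>1$. A Banach space $X$ is uniformly smooth if and only if $\mathcal N_X(\varepsilon,\kappa)<\infty$ for every $\varepsilon\in(0,1)$.*

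We next prove a quantitative bound. Here we use a new coordinate, rather than a smaller interval, for each letter of $\theta$.

**THEOREM 4.4.** *Let $2\le q<\infty$, and suppose that $\ell_q$ is finitely representable in $X^*$. Then*

$$\mathcal N_X(\varepsilon,\kappa)\ge(768\varepsilon)^{-q}\ln\kappa-1\qquad(0<\varepsilon\le1/768,\ \kappa>1).$$

*In particular, this holds with $q=2$ in every infinite dimensional Banach space.*

*Proof.* Put

$$p:=\frac q{q-1},\qquad\alpha:=4\varepsilon,\qquad\beta:=\alpha(192\alpha)^{q-1}=\frac{(768\varepsilon)^q}{192},\qquad T:=\Big\lfloor\frac{\ln\kappa}{2\beta}\Big\rfloor.$$

If $T=0$, the asserted bound is negative, so assume $T\ge1$. Let $H_k:=\kappa(1-\beta)^k$ for $0\le k\le T$, and put

$$\tau_k:=\frac{H_{k-1}-H_k}\alpha,\qquad w_k:=H_{k-1}^p-H_k^p\qquad(1\le k\le T).$$

Then $H_T>1$ and $w_k$ is decreasing in $k$. Since $1<p\le2$, we have $w_k\le2\alpha\tau_kH_{k-1}^{p-1}$. Also $\tau_k^{p-1}=192\alpha H_{k-1}^{p-1}$. Hence

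$$(\tau_k/2)^p\ge24w_k.\tag{4.4}$$

Choose $\gamma\in(0,1/2]$ such that

$$\big((1+\gamma)^p-1\big)\Big(\kappa^p+\sum_{i=1}^T\tau_i^p\Big)\le w_T.\tag{4.5}$$

Take $f_0,\dots,f_T$ as in (2.1), and let $Q:=(f_0,\dots,f_T)$. By duality, the quotient norm on $F=\mathbb R\times\mathbb R^T$ satisfies $\|z\|_p\le\|z\|\le(1+\gamma)\|z\|_p$.

*Construction.* For $\theta\in\{0,1\}^T$, put $V_i:=\theta_i\tau_i+2\tau_i\mathbb Z$ and

$$S_k:=\{(t,y):\ y_i\in V_i\text{ for }i<k,\quad|t|\ge H_k+\alpha\,d(y_k,V_k)\}.$$

The closed set $S_k$ depends only on $\theta|k$. Define $C_{\theta|k}:=S_1\cup\dots\cup S_k$. Since $d(y_k,V_k)\le\tau_k$,

$$S_k\supset\{(t,y):\ y_i\in V_i\text{ for }i<k,\quad|t|\ge H_{k-1}\}.\tag{4.6}$$

We can therefore use (4.2) with $H=\kappa$ and $h=H_T$.

*Conditions* (H1)–(H3). For $z=(t,y)$, let $k=k(z,\theta)$ be the largest index minimizing $d(z,S_k)$. All later sets are strictly farther from $z$, so (H1) holds. If $k\le m$, then $k$ is also the largest minimizer among the indices $1,\dots,m$. This gives (H3).

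Let $g_i(z)$ be a value $b\in\{0,1\}$ minimizing $d(y_i,b\tau_i+2\tau_i\mathbb Z)$. Put $d_i:=d(y_i,V_i)$, and let $\chi_i$ be $1$ if $g_i(z)\ne\theta_i$ and $0$ otherwise. The distances from $y_i$ to the two progressions add up to $\tau_i$. Thus $\chi_i=1$ implies $d_i\ge\tau_i/2$, and (4.4) gives $d_i^p\ge24\chi_iw_i$.

For $1\le j<k$, the choice of $k$, together with (4.5) and (4.6), yields

$$\sum_{i<k}d_i^p+(H_k-|t|)_+^p\le d(z,S_k)^p\le d(z,S_j)^p\le\sum_{i<j}d_i^p+(H_{j-1}-|t|)_+^p+w_T.\tag{4.7}$$

By convexity, $(H_{j-1}-|t|)_+^p-(H_k-|t|)_+^p\le H_{j-1}^p-H_k^p$. Consequently

$$24\sum_{i=j}^{k-1}\chi_iw_i\le\sum_{i=j}^kw_i+w_T\le3\sum_{i=j}^{k-1}w_i.\tag{4.8}$$

In other words, $R_j:=\sum_{i=j}^{k-1}w_i(\chi_i-1/8)\le0$ for every $j<k$. Summation by parts gives

$$\sum_{i=j}^{k-1}\Big(\chi_i-\frac18\Big)=\frac{R_j}{w_j}+\sum_{i=j+1}^{k-1}\Big(\frac1{w_i}-\frac1{w_{i-1}}\Big)R_i.\tag{4.9}$$

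All coefficients on the right are positive, so the left side is at most $0$. Allowing one further error at $i=k$, we obtain (H2) with $s=0$.

*Location of separating triples.* Let $(a_1,a_2,a^*)$ be $\varepsilon$-separating, and write $Qa_1=(t,y)$. There are $(t^*,y^*)\in\hat N(C_\theta,(t,y))$ and $\mu$ with $|\mu|>1-\varepsilon$ and $\|Q^*(t^*-\mu,y^*)\|<2\varepsilon$. By (2.1), every coordinate of $(t^*-\mu,y^*)$ has modulus less than $3\varepsilon$. Hence

$$|t^*|>1-4\varepsilon>3/4,\qquad|y_i^*|<\alpha|t^*|\quad(1\le i\le T).\tag{4.10}$$

Here $k:=k(Qa_1,\theta)$ is the largest index with $(t,y)\in S_k$. Suppose that $k<T$. Then $y_k\notin V_k$, since otherwise (4.6) would give $(t,y)\in S_{k+1}$. By symmetry, assume $t>0$. Increasing $t$ keeps the point in $S_k$, so $t^*\le0$. Moving $y_k$ a small distance $r$ toward a nearest point of $V_k$, while decreasing $t$ by $\alpha r$, also keeps it in $S_k$. This gives $\alpha|t^*|\le|y_k^*|$, contrary to (4.10). Thus $k=T$.

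Lemma 4.1 now gives $24N+16\ge T\ge96(768\varepsilon)^{-q}\ln\kappa-1$ for every successful method with $N$ queries. The assertion follows. □

**COROLLARY 4.5.** *Let $X$ be an infinite dimensional $L^p$ space, $1<p<\infty$, and put $r:=\max\{2,p/(p-1)\}$. There is a constant $C_p$ such that, for $0<\varepsilon\le1/768$ and $\kappa>1$,*

$$(768\varepsilon)^{-r}\ln\kappa-1\le\mathcal N_X(\varepsilon,\kappa)\le2+C_p\varepsilon^{-r}\ln\kappa.$$

*The same bounds hold if the method must be deterministic and the triple must be aligned.*

*Proof.* The dual $X^*$ contains $\ell_{p/(p-1)}$ isometrically, and $\ell_2$ is finitely representable in $X^*$. Apply Theorem 4.4 with $q=r$, and Theorem 3.3 with the estimate for $\delta_{X^*}$ recalled in section 2. □

*Remark.* The proof of Theorem 4.4 uses only $T+1$ functionals. Its bound with $q=2$ therefore also holds in Euclidean $\mathbb R^n$ whenever $n\ge1+96(768\varepsilon)^{-2}\ln\kappa$.

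## 5. Application to nonconvex feasibility problems

We now seek a common point of two closed sets. Call $A_1,A_2$ *$\varepsilon$-transversal* if they intersect and admit no $\varepsilon$-separating triple. This is a global form of the usual condition that unit normals to the two sets are never nearly opposite.

**THEOREM 5.1.** (i) *Suppose that $\delta_{X^*}(\varepsilon)>0$. On every instance with $\varepsilon$-transversal sets, the iteration of Theorem 3.3 produces points $a_i^n\in A_i$ converging to a point of $A_1\cap A_2$, with*

$$\|a_1^n-a_2^n\|\le\big(1-\delta_{X^*}(\varepsilon)/4\big)^n\|a_1^0-a_2^0\|.$$

(ii) *Let $X,q,\varepsilon,\kappa$ be as in Theorem 4.4. Suppose that a randomized method with $N$ queries returns, with probability at least $1/2$ on every instance with $\varepsilon$-transversal sets, points $a_i\in A_i$ satisfying $\|a_1-a_2\|\le\|a_1^0-a_2^0\|/\kappa$. Then*

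$$N\ge(768\varepsilon)^{-q}(\ln\kappa-1)-1.$$

*Proof.* (i) If the gap becomes zero, the iteration is constant from then on. Otherwise, Lemma 3.2 shows that (3.2) fails at each step, which gives the estimate. Also $\|a_i^{n+1}-a_i^n\|\le\frac12(1+\rho^{-1})\|a_1^n-a_2^n\|$. Both sequences are therefore Cauchy and have the same limit.

(ii) We may again assume $T\ge1$. Keep the construction and the starting points of Theorem 4.4, but enlarge the last set $S_T$ to

$$S_T':=\{(t,y):\ y_i\in V_i\text{ for }i<T\}.$$

Now $A_1$ meets $A_2$. An $\varepsilon$-separating triple would still give (4.10). This is impossible outside $S_T'$ by the earlier argument. It is impossible on $S_T'$ because $t$ is free there, which forces $t^*=0$. Hence the sets are $\varepsilon$-transversal.

Define the depth using $S_T'$ in place of $S_T$. The verification of (H1)–(H3) changes only for (H2) with $k=T$. In that case, the term $(H_T-|t|)_+^p$ disappears from the left side of (4.7), so the bounds in (4.8) increase by $H_T^p$. For $j<T$ we have $w_{T-1}\ge w_T\ge\beta H_T^p$, and therefore $R_j\le w_{T-1}/(24\beta)$. The coefficients in (4.9) add up to $1/w_{T-1}$. Thus (H2) holds with $s=1/(24\beta)$.

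By (4.2), a successful output satisfies

$$|f_0(a_1)|\le\|f_0\|\,\|a_1-a_2\|\le H_T.$$

This excludes $Qa_1\in S_k$ for $k<T$, so $k(Qa_1,\theta)=T$. Lemma 4.1 gives

$$24N\ge T-\frac1{2\beta}-16\ge96(768\varepsilon)^{-q}(\ln\kappa-1)-17.$$

The assertion follows if $\ln\kappa\ge1$, and it is trivial otherwise. □

*Remark.* For two linear subspaces of a Euclidean space with Friedrichs angle $\vartheta$, relaxed projections attain the rate $(1-\sin\vartheta)/(1+\sin\vartheta)$ [6]. For small $\vartheta$, this reduces the asymptotic work per digit of accuracy from order $\vartheta^{-2}$ to order $\vartheta^{-1}$. Theorem 5.1 rules out a corresponding acceleration over the class of all $\varepsilon$-transversal closed sets in an infinite dimensional Hilbert space, even when one set is a known hyperplane. More generally, in the spaces of Corollary 4.5, the best worst-case factor per projection is $1-\Theta(\varepsilon^r)$ as $\varepsilon\to0$, and averaged projections attain this order.
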